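\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\X{{\bf X}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\bH{{\bf H}}
\def\W{{\bf W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Alt}{\mathfrak{A}_n}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Phase transitions for the joint null distribution of pairwise independence tests with arbitrary marginals}
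\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take $n$ observations of $p$ independent variables, and test every pair of variables with any association measure that ignores the order of the observations. We study the joint law of the resulting randomized P-values, computed over even permutations. The marginals are unrestricted, so they may be heavy-tailed, discrete and unequal. We couple the entire array with i.i.d.\ uniform variables. At every level $t\ge1/p$, the expected number of decisions that differ is at most $Cp\sqrt{t/n}\log n$ times the expected number of rejections, with $C$ absolute. The network of rejections is thus close in edit distance to an Erd\H{o}s--R\'enyi graph up to $p\approx\sqrt n$ at fixed levels, and up to $p\approx n$ at bounded mean degree. Both thresholds are optimal in the worst case, up to logarithmic factors. For Pearson's correlation we find a transition in the tail index $\alpha$. At the scale of fixed levels, the critical dimension is of order $n$ under finite variance, and is $n^{1/2+o(1)}$ for symmetric power tails with $\alpha<2$. Finally, if $p\to\infty$, $p=o(n)$ and a tightness condition holds, every matrix of pairwise statistics has asymptotically the spectral distribution of a matrix with conditionally independent entries. The main tool is a vector-valued mixing inequality for the alternating group.
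\end{abstract}

\noindent\textbf{Keywords:} Correlation network, Coupling, Heavy-tailed data, Permutation test, Quasirandom group, Ties

\medskip
\noindent\textbf{Mathematics Subject Classification:} 62H10, 62G10, 60B15, 60B20

\section{Introduction}
Let $p$ variables be recorded on $n$ subjects, and let $\X_i=(X_{i1},\ldots,X_{in})$ hold the values of the $i$th variable. We are interested in the hypothesis
\[
H_0:\ \X_1,\ldots,\X_p\ \text{are independent}.
\]
Most procedures for $H_0$ start from an array of pairwise statistics $h(\X_i,\X_j)$, $i<j$. The statistic of \citet{Schott}, for instance, adds up the squares of the Pearson correlations $r_{ij}$.

\citet{CPW} proved a central limit theorem for Schott's statistic for every tail index $\alpha>0$, under growth conditions on $p$, and found a transition in its variance at $\alpha=3$. Their argument relies on the exchangeability of the self-normalized observations. They also drew attention to the lack of theory for rank statistics of discrete heavy-tailed data. \citet{HHS} found a non-Gaussian limit at the critical growth rate of $p$, and \citet{LPXZ} treated general linear spectral statistics. For continuous data, sums and maxima of rank correlations were studied by \citet{LD} and \citet{HCL}.

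Each of these results describes one number extracted from the array. The question behind them is the null law of the array itself. This law is what matters when the array is thresholded into a network, clustered or searched for structure. Any two pairwise P-values are independent under $H_0$, but they are not jointly independent. For which $p$ can they be treated as if they were? For Gaussian data the answer in total variation is known.

\begin{theorem}[\citealp{JL,BDER}]\label{thm:known}
Let the $X_{ik}$ be i.i.d.\ $N(0,1)$ and $n,p\to\infty$. The total variation distance between $(n^{-1/2}\X_i^\top\X_j)_{i<j}$ and an i.i.d.\ $N(0,1)$ array tends to $0$ if $p^3/n\to0$, and to $1$ if $p^3/n\to\infty$.
\end{theorem}

There are extensions to log-concave data \citep{BG,Mik}, to random intersection graphs \citep{BBN} and to connection functions on the hypercube under Fourier-analytic conditions \citep{BB}. \citet{LMSY} coupled random geometric graphs on the sphere with Erd\H{o}s--R\'enyi graphs. These results use the form of the statistic or the law of the data. To our knowledge, no result covers an arbitrary association measure with arbitrary marginals when $p$ grows like a power of $n$. We prove such a result from exchangeability alone, and determine its range up to logarithmic factors.

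The proof goes as follows. Given the data up to reordering, the statistic of the pair $\{i,j\}$ is a function of $g_i^{-1}g_j$, where $g_1,\ldots,g_p$ are independent and uniform on the alternating group $\Alt$. A standard approach conditions on all variables but one and shows that the remaining row of the array is nearly i.i.d. This fails in general. If $h(\X_i,\X_j)$ is the rank of $\X_i$ at the subject where $\X_j$ is largest, the row has at most $n$ possible values given the other variables. We condition instead on all variables but two. The decisions of the other tests then amount to a message about $g_i$ and a message about $g_j$, and we show that these messages cannot predict a function of $g_i^{-1}g_j$. Precisely, if $a$ and $b$ take at most $N$ values, $N\ge3$, and $f$ has mean zero, then
\begin{equation}\label{eq:intro}
\E\Big|\E\big[f(g_1^{-1}g_2)\,\big|\,a(g_1),b(g_2)\big]\Big|\le C\,\frac{\log N}{\sqrt n}\,\|f\|_2 .
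\end{equation}
The mixing inequality of \citet{Gowers} gives \eqref{eq:intro} with $N$ in place of $\log N$, which would confine $p$ to order $\log n$. Other refinements for $\Alt$ are due to \citet{Eberhard} and, for sets satisfying a globalness condition, to \citet{KL}. Inequality \eqref{eq:intro} places no condition on $f$, $a$ or $b$. For simultaneous messages, it extends the $\sqrt n$ lower bound of \citet{BFS} for set disjointness to every balanced Boolean function of $g_1^{-1}g_2$.

Our contributions are the following. P-values are always randomized and computed over even permutations.
\begin{enumerate}
\item For all statistics and marginals, one coupling with an i.i.d.\ array matches all but a vanishing proportion of the rejections at every level $t\ge1/p$ with $p\sqrt{t/n}\log n\to0$ (Theorem \ref{thm:coupling}). For Pearson's correlation of exchangeable binary data, no coupling does so when $1/n\le t\le1/2$ and $p\sqrt{t/n}\ge256\log n$ (Theorem \ref{thm:sharp}).
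\item For Pearson's correlation with a fixed population of finite variance, the P-values are asymptotically i.i.d.\ in mean transport distance if and only if $p=o(n)$. For symmetric power tails with $\alpha<2$, the critical exponent falls from $1$ to $1/2$ (Theorem \ref{thm:pearson}). Heavy tails therefore attain the worst exponent over all statistics and all data.
\item Eigenvalues tolerate a larger dimension. If $p\to\infty$, $p=o(n)$ and a tightness condition holds, the entries of any matrix of pairwise statistics can be permuted independently without changing its asymptotic spectral distribution (Theorem \ref{thm:spectrum}). No moments are assumed, and the condition $p=o(n)$ cannot be relaxed.
\end{enumerate}

We write $e=\{i,j\}$ for a pair and $M=\binom p2$. The $\ell^s$ norm of a vector is $|\cdot|_s$, and $\|\cdot\|_2$ is the $L^2$ norm under a probability measure. Graphs are identified with their edge sets, and $G(p,t)$ is the Erd\H{o}s--R\'enyi graph. The constant $C$ may change from line to line and is absolute unless stated otherwise.

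\section{Main results}

A permutation $g$ acts on a sample by $(g\x)_k=x_{g^{-1}(k)}$.

\begin{assumption}\label{ass}
We have $n\ge6$ and $p\ge2$. The vectors $\X_1,\ldots,\X_p$ are independent, and each has exchangeable coordinates with values in some measurable space. For $i<j$, the statistic $h_{ij}$ is real-valued and measurable, and $h_{ij}(g\x,g\y)=h_{ij}(\x,\y)$ for all permutations $g$.
\end{assumption}

The laws and the statistics may depend on $n$, $p$ and the indices. Examples include Pearson's, Spearman's and Kendall's coefficients with or without ties, distance correlation, and the chi-square statistic of a contingency table.

Let $\pi$ be uniform on $\Alt$, and let $\omega_{ij}$ be i.i.d.\ uniform on $(0,1)$ and independent of the data. The P-value of the pair is
\begin{equation}\label{eq:U}
\begin{split}
U_{ij}={}&P_\pi\big(h_{ij}(\X_i,\pi\X_j)>h_{ij}(\X_i,\X_j)\big)\\
&+\omega_{ij}P_\pi\big(h_{ij}(\X_i,\pi\X_j)=h_{ij}(\X_i,\X_j)\big).
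\end{split}
\end{equation}
Throughout, $(U_e^*)$ is an array of i.i.d.\ uniform variables. The two networks at level $t$ are
\[
\G_t=\{e:U_e\le t\},\qquad \G_t^*=\{e:U_e^*\le t\}\sim G(p,t).
\]
The mean transport distance to independence is
\[
\Delta_{n,p}=\inf\frac1M\sum_e\E|U_e-U_e^*|,
\]
where the infimum is over all couplings of the two arrays.

\subsection{Arbitrary statistics and marginals}

\begin{theorem}\label{thm:coupling}
Under Assumption \ref{ass} the following hold.
\begin{itemize}
\item[(i)] There is a coupling of $(U_e)$ and $(U_e^*)$ such that, for every pair $e$ and every $t\in(0,1)$,
\begin{equation}\label{eq:main}
P(e\in\G_t\triangle\G_t^*)\le C(1+pt)\sqrt{t/n}\,\log n .
\end{equation}
In particular, $\E|\G_t\triangle\G_t^*|\le CMt\cdot p\sqrt{t/n}\,\log n$ for all $t\ge1/p$.
\item[(ii)] $\Delta_{n,p}\le C(p/\sqrt n)\log(2+\sqrt n/p)$. Hence $\Delta_{n,p}\to0$ if $p=o(\sqrt n)$.
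\item[(iii)] The total variation distance between $\G_t$ and $G(p,t)$ is at most $Cp^3\sqrt{t/n}$.
\end{itemize}
\end{theorem}

Since $\E|\G_t|=Mt$, the relative error in (i) is governed by $p^2t/n$. The next theorem shows that this is the right parameter.

\begin{theorem}\label{thm:sharp}
Let $1/n\le t\le1/2$ and $p\sqrt{t/n}\ge256\log n$. Let the $\X_i$ be the indicators of independent uniform subsets of $\{1,\ldots,n\}$ of size $\lfloor\sqrt{nt}\rfloor$, and let $h_{ij}$ be Pearson's correlation. Then every coupling satisfies
\[
\E|\G_t\triangle\G_t^*|\ge Mt/64 .
\]
\end{theorem}

\begin{remark}[Even permutations]
If either sample contains a tie, \eqref{eq:U} equals the usual randomized permutation P-value. In general the restriction to $\Alt$ is needed. For continuous data, let $h$ be the sign of the permutation that relates the two rankings. With P-values computed over all permutations, $\G_{1/2}$ would be a union of at most two disjoint cliques.
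\end{remark}

\begin{remark}[Scope]
Part (iii) applies to every function of the network, but at a fixed level it needs $p=o(n^{1/6})$. We do not know whether $1/6$ can be raised to the exponent $1/3$ of Theorem \ref{thm:known}. Parts (i) and (ii) determine Lipschitz functionals to first order. They do not determine fluctuations on smaller scales, such as those of Schott's statistic.
\end{remark}

\subsection{Pearson's correlation and the tail index}

We set $r_{ij}=0$ if one of the two samples is constant.

\begin{theorem}\label{thm:pearson}
Let the $X_{ik}$ be i.i.d.\ copies of a fixed real variable $X$, let $h_{ij}=r_{ij}$, and let $n\to\infty$.
\begin{itemize}
\item[(i)] If $X$ has finite positive variance, then $\Delta_{n,p}\to0$ if and only if $p/n\to0$.
\item[(ii)] Suppose that $X$ is symmetric and $P(|X|>x)\sim cx^{-\alpha}$ with $c>0$ and $0<\alpha<2$. Then $\Delta_{n,p}\to0$ if $p=o(\sqrt n)$. If $p\ge n^{1/2+\delta}$ for a fixed $\delta>0$, then $\liminf\Delta_{n,p}>0$.
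\end{itemize}
\end{theorem}

Thus for Cauchy data and $p=n^{0.6}$, the Pearson P-values are exactly uniform and pairwise independent, yet their joint law stays at a positive mean distance from the i.i.d.\ law. The reason is that a positive proportion of the small P-values can be read off from slightly more than the $\sqrt n$ largest observations of each variable.

\subsection{Eigenvalues}

In this subsection the statistic may also depend on $\omega_{ij}$, with the invariance of Assumption \ref{ass} holding for each value of $\omega_{ij}$. This includes functions of $U_{ij}$. Define symmetric matrices with zero diagonal by
\[
H_{ij}=h_{ij}(\X_i,\X_j,\omega_{ij}),\qquad H^*_{ij}=h_{ij}(\X_i,\pi_{ij}\X_j,\omega_{ij}),\qquad i<j,
\]
where the $\pi_{ij}$ are i.i.d.\ uniform on $\Alt$ and independent of everything else. Given the data, $\bH^*$ has independent entries above the diagonal. Any centering and scaling is included in $h_{ij}$.

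\begin{theorem}\label{thm:spectrum}
Let Assumption \ref{ass} hold, $p\to\infty$ and $p/n\to0$. Suppose that
\begin{equation}\label{eq:tight}
\sup_n\frac1p\sum_{i\ne j}\E\min(1,H_{ij}^2)<\infty,\qquad
\lim_{L\to\infty}\limsup_n\frac1p\sum_{i\ne j}P(|H_{ij}|>L)=0 .
\end{equation}
Then the L\'evy distance between the empirical spectral distributions of $\bH$ and $\bH^*$ tends to zero in probability.
\end{theorem}

Condition \eqref{eq:tight} admits the Wigner, heavy-tailed and sparse scalings. The conclusion fails for $p/n\to c>0$. Indeed, for Gaussian data and $H_{ij}=\X_i^\top\X_j/\sqrt{np}$, the two limits are a shifted and rescaled Mar\v{c}enko--Pastur law and the semicircle law. Limiting spectra of particular rank correlation matrices have been found by \citet{DFH} and \citet{SB}, who allow ties, and by \citet{DHY}.

\section{Application}

\subsection{Correlation networks}

Call a graph functional $\Psi$ Lipschitz if adding or deleting one edge changes it by at most one. Examples are the number of components, the matching number, the independence number, the maximum cut and the minimum bisection.

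\begin{corollary}\label{cor:net}
Let Assumption \ref{ass} hold and $1\le\lambda<p$. Under the coupling of Theorem \ref{thm:coupling}(i), every Lipschitz $\Psi$ satisfies
\[
\frac1p\,\E\big|\Psi(\G_{\lambda/p})-\Psi(\G^*_{\lambda/p})\big|\le C\lambda^{3/2}\sqrt{p/n}\,\log n .
\]
\end{corollary}

This follows by summing \eqref{eq:main} over $e$. As an example, the clusters obtained by cutting the single-linkage tree of the P-values at height $\lambda/p$ are the components of $\G_{\lambda/p}$. Fix $\lambda\ge1$, and let $p\to\infty$ with $p\log^2n=o(n)$. By the corollary and \citet{ER}, the number of clusters divided by $p$ converges in probability to
\[
\sum_{k\ge1}\frac{k^{k-2}\lambda^{k-1}e^{-\lambda k}}{k!}.
\]
The limit is the same for Kendall's tau on Zipf data as for Pearson's correlation on Cauchy data.

\subsection{Matrices of transformed P-values}

If $H_{ij}$ is a fixed multiple of $\varphi(U_{ij})$, then $\bH^*$ has i.i.d.\ entries. Theorem \ref{thm:spectrum} therefore gives spectral laws that depend on neither the statistic nor the marginals.

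\begin{corollary}
Let Assumption \ref{ass} hold, $p\to\infty$ and $p/n\to0$, and set diagonal entries to zero. If $\int_0^1\varphi=0$ and $\int_0^1\varphi^2=1$, the spectral distribution of $(\varphi(U_{ij})/\sqrt p)$ converges in probability to the semicircle law. If $\varphi$ is the standard Cauchy quantile function, that of $(\varphi(U_{ij})/p)$ converges in probability to the limit found by \citet{BAG} for i.i.d.\ Cauchy entries.
\end{corollary}

Condition \eqref{eq:tight} follows from Chebyshev's inequality in the first case and from the Cauchy tail in the second.

\section*{Appendix}
\setcounter{section}{0}
\setcounter{equation}{0}
\def\theequation{A.\arabic{equation}}
\def\thesection{A\arabic{section}}

\section{A mixing inequality for the alternating group}

In this section $x$ and $y$ are independent and uniform on $\Alt$. For $A:\Alt\to\mR^N$ put $\|A\|^2=\E|A(x)|_1^2$. The $\ell^1$ norm of a matrix is the sum of the absolute values of its entries.

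\begin{theorem}\label{thm:mix}
Let $N\ge3$, let $f:\Alt\to\mR$ have mean zero, and let $A,B:\Alt\to\mR^N$. Then
\[
\Big|\E\big[f(x^{-1}y)A(x)B(y)^\top\big]\Big|_1\le544\,\frac{\log N}{\sqrt n}\,\|f\|_2\,\|A\|\,\|B\| .
\]
\end{theorem}

Taking $A$ and $B$ to be the indicator vectors of the messages gives \eqref{eq:intro}. The idea is to expand along a large abelian subgroup. Symmetry spreads the Fourier mass of $f$ evenly over the characters of each degree, while a short message carries little total mass in low degrees. The trivial character is then removed by a spectral gap.

Let $k=\lfloor n/4\rfloor$ and fix $k$ disjoint blocks of four points. On each block take the Klein group, which consists of the identity and the three double transpositions. Let $\K\le\Alt$ be the product of these $k$ groups. Its characters $\chi$ take the values $\pm1$. The degree $|\chi|$ is the number of blocks on which $\chi$ is nontrivial. There are $D_d=\binom kd3^d$ characters of degree $d$.

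The first lemma is a block version of the level inequality of \citet{BRW}.

\begin{lemma}\label{lem:level}
Let $F:\K\to\mR^N$ and $\widehat F(\chi)=\E_\kappa\chi(\kappa)F(\kappa)$, with $\kappa$ uniform on $\K$. For $0<\rho\le1$,
\[
\sum_\chi(\rho/3)^{|\chi|}|\widehat F(\chi)|_1^2\le N^{2\rho}\,\E|F|_1^2,\qquad
\sum_\chi|\widehat F(\chi)|_1^2\le N\,\E|F|_1^2 .
\]
\end{lemma}

\begin{proof}
Put $s=1+\rho$. The uniform convexity inequality \citep{BCL} states that
\[
|u|_s^2+\rho|v|_s^2\le\tfrac12\big(|u+v|_s^2+|u-v|_s^2\big).
\]
Suppose first that there is one block, and let $\chi\ne1$. The averages of $F$ over $\{\chi=\pm1\}$ are $\widehat F(1)\pm\widehat F(\chi)$. Jensen's inequality then gives $|\widehat F(1)|_s^2+\rho|\widehat F(\chi)|_s^2\le\E|F|_s^2$. Averaging over the three choices of $\chi$ yields
\[
\sum_\chi(\rho/3)^{|\chi|}|\widehat F(\chi)|_s^2\le\E|F|_s^2 .
\]
This extends to $k$ blocks: apply it in the last block, and then apply the induction hypothesis to each of the four coefficient functions. The first claim follows from $|v|_s\le|v|_1\le N^\rho|v|_s$. The second follows from Parseval's identity and $|v|_2\le|v|_1\le\sqrt N|v|_2$.
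\end{proof}

\begin{lemma}\label{lem:gap}
Define $\Pi f(g)=\E f(\sigma\kappa\sigma^{-1}g)$, with $\sigma$ and $\kappa$ independent and uniform on $\Alt$ and $\K$. If $f$ has mean zero, then $\|\Pi f\|_2\le\frac78\|f\|_2$.
\end{lemma}

\begin{proof}
The law of $\sigma\kappa\sigma^{-1}$ is invariant under conjugation. By Schur's lemma, its average in an irreducible unitary representation $\varrho$ of dimension $D$ is a scalar $\lambda$. Taking traces shows that $\lambda D$ is the dimension of the subspace fixed by $\K$. So $\lambda\ge0$, and we must show that $\lambda\le7/8$ when $\varrho$ is nontrivial.

Count the identity as an involution. Every even involution is conjugate in the symmetric group to an element of $\K$. The conjugating element can be chosen even, because an involution commutes with some transposition. Hence every even involution fixes a subspace of codimension at most $(1-\lambda)D$.

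Every $g\in\Alt$ is a product of four even involutions. Indeed, every permutation is a product of two involutions. If both are odd, write $g=\sigma_1\tau_1\tau_2\sigma_2$ with even involutions $\sigma_1,\sigma_2$ and transpositions $\tau_1,\tau_2$. Then use $\tau_1\tau_2=(\tau_1\tau)(\tau\tau_2)$ with a transposition $\tau$ disjoint from both.

It follows that $\varrho(g)$ fixes a subspace of codimension at most $4(1-\lambda)D$. Therefore $\operatorname{Re}\tr\varrho(g)\ge\{1-8(1-\lambda)\}D$ for every $g$. A nontrivial irreducible character has mean zero, so $\lambda\le7/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Normalize $\|A\|=\|B\|=1$. Put $m=\log N\ge1$ and $\Lambda(f)=\E f(x^{-1}y)A(x)B(y)^\top$. The Cauchy--Schwarz inequality and the independence of $x$ and $y$ give $|\Lambda(f)|_1\le\|f\|_2$. We may thus assume $m\le\sqrt n/64$. Then $m\le k$ and $3k\ge n/2$.

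Define
\[
f_\chi(x,y)=\E_\kappa\chi(\kappa)f(x^{-1}\kappa y),\quad
A_\chi(x)=\E_\kappa\chi(\kappa)A(\kappa x),\quad
B_\chi(y)=\E_\kappa\chi(\kappa)B(\kappa y).
\]
Replace $(x,y)$ by $(\kappa x,\kappa'y)$, with $\kappa,\kappa'$ independent and uniform on $\K$. Since $f(x^{-1}\kappa^{-1}\kappa'y)=\sum_\chi f_\chi(x,y)\chi(\kappa)\chi(\kappa')$, we obtain
\begin{equation}\label{eq:expand}
\Lambda(f)=\sum_\chi\E\big[f_\chi(x,y)A_\chi(x)B_\chi(y)^\top\big].
\end{equation}
By Cauchy--Schwarz and independence again, the $\ell^1$ norm of the term $\chi$ is at most $\|f_\chi\|_2\|A_\chi\|\|B_\chi\|$.

The normalizer of $\K$ in $\Alt$ acts transitively on the characters of each degree. Indeed, a $3$-cycle inside a block permutes its three nontrivial characters cyclically, and two blocks can be exchanged by four transpositions. For $\sigma$ in the normalizer, the substitution $(x,y)\mapsto(\sigma x,\sigma y)$ preserves the law and turns $f_\chi$ into the coefficient of the conjugate character. So $\|f_\chi\|_2$ depends only on $|\chi|$. Parseval's identity gives $\sum_\chi\|f_\chi\|_2^2=\|f\|_2^2$, whence
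\[
\|f_\chi\|_2\le D_d^{-1/2}\|f\|_2\le(d/3k)^{d/2}\|f\|_2,\qquad|\chi|=d\ge1 .
\]

Apply Lemma \ref{lem:level} to $\kappa\mapsto A(\kappa x)$ and average over $x$. For $1\le d\le m$, the choice $\rho=d/m$ gives $\sum_{|\chi|=d}\|A_\chi\|^2\le(3e^2m/d)^d$. The same holds for $B$. The terms of degree $d$ in \eqref{eq:expand} therefore contribute at most
\[
(2d/n)^{d/2}(3e^2m/d)^d\|f\|_2\le(32m/\sqrt n)^d\|f\|_2 .
\]
These bounds sum to at most $64m\|f\|_2/\sqrt n$.

The function $d\mapsto(d/3k)^{d/2}$ decreases on $(0,k]$. By the second part of Lemma \ref{lem:level}, all degrees above $m$ together contribute at most
\[
e^m(2m/n)^{m/2}\|f\|_2=\big(e\sqrt{2m/n}\big)^m\|f\|_2\le4m\|f\|_2/\sqrt n .
\]

The coefficient $f_1$ of the trivial character is invariant under $(x,y)\mapsto(\kappa x,\kappa'y)$. Its term in \eqref{eq:expand} thus equals $\E f(x^{-1}\kappa y)A(x)B(y)^\top$. All of the above holds with $\K$ replaced by any conjugate $\sigma\K\sigma^{-1}$. Averaging over $\sigma\in\Alt$ turns the trivial term into $\Lambda(\Pi f)$, by conjugation invariance. Hence
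\[
|\Lambda(f-\Pi f)|_1\le68\,m\|f\|_2/\sqrt n .
\]
Apply this with $\sum_{r\ge0}\Pi^rf$ in place of $f$. By Lemma \ref{lem:gap} that function has norm at most $8\|f\|_2$, and the theorem follows.
\end{proof}

\section{Proofs for arbitrary marginals}\label{sec:arb}

Let $g_1,\ldots,g_p$ be i.i.d.\ uniform on $\Alt$ and independent of everything else. The vectors $g_i\X_i$ have the same joint law as the $\X_i$. We use them as the data and condition on $\X_i=\x_i$ for all $i$. Then
\[
h_{ij}(g_i\x_i,g_j\x_j)=h_{ij}(\x_i,g_i^{-1}g_j\x_j),
\]
and the reference distribution in \eqref{eq:U} does not depend on the $g_i$. Consequently
\begin{equation}\label{eq:model}
U_{ij}=u_{ij}(g_i^{-1}g_j,\omega_{ij}),
\end{equation}
where $u_{ij}$ is deterministic and $U_{ij}$ is uniform on $(0,1)$. The function $u_{ij}$ is determined by a weak ordering of $\Alt$, so only finitely many such models occur. It suffices to prove Theorem \ref{thm:coupling} in each of them and mix the couplings. For fixed $i$, the elements $g_i^{-1}g_l$, $l\ne i$, are i.i.d. So the P-values of the pairs containing $i$ are independent.

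\begin{proposition}\label{prop:pred}
In the model \eqref{eq:model}, fix a pair $e$ and let $F$ be a bounded function of $U_e$ with mean zero. For $e'\ne e$, let $Z_{e'}$ be a function of $U_{e'}$ with values in $\{0,1,\ldots,b\}$, $b\ge1$, such that $P(Z_{e'}\ne0)\le t$. Then
\[
\E\big|\E[F\mid Z_{e'},\,e'\ne e]\big|\le\frac{C\|F\|_2}{\sqrt n}\min\big\{p\log(b+1),\ (1+pt)\log(pb+1)\big\}.
\]
\end{proposition}

\begin{proof}
Let $e=\{i,j\}$. Let $\mathcal F$ be generated by the $g_l$ with $l\ne i,j$ and the $\omega_{e'}$ with $e'\ne e$. Given $\mathcal F$, the row $a=(Z_{il})_{l\ne i,j}$ is a function of $g_i$, the row $a'=(Z_{jl})_{l\ne i,j}$ is a function of $g_j$, and the remaining $Z_{e'}$ are constant. Let $f(g_i^{-1}g_j)$ be the average of $F$ over $\omega_e$. It has mean zero and $\|f\|_2\le\|F\|_2$. By Jensen's inequality, the quantity to be bounded is at most
\begin{equation}\label{eq:cells}
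\E\sum_{v,v'}\Big|\E\big[f(g_i^{-1}g_j)\one\{a=v\}\one\{a'=v'\}\,\big|\,\mathcal F\big]\Big| .
\end{equation}
Theorem \ref{thm:mix} with $N=(b+1)^p$ gives the first bound.

For the second, put $s=1+pt$. Let $\mathcal C_r$, $r\ge0$, be the set of rows whose number of nonzero entries lies in $[8rs,8(r+1)s)$. Then $|\mathcal C_r|\le(pb+1)^{8(r+1)s}$. The entries of $a$ are independent, so Chernoff's bound gives $P(a\in\mathcal C_r)\le e^{2pt-8rs}$. Hence $P(a\in\mathcal C_r)\le e^{-6r}$ for all $r\ge0$, and likewise for $a'$.

Apply Theorem \ref{thm:mix}, given $\mathcal F$, to $A=(\one\{a=v\})_{v\in\mathcal C_r}$ and $B=(\one\{a'=v'\})_{v'\in\mathcal C_{r'}}$, padded with zeros. Here $\|A\|^2=P(a\in\mathcal C_r\mid\mathcal F)$, and similarly for $B$. Cauchy--Schwarz in the outer expectation bounds \eqref{eq:cells} by
\[
\frac{C\|F\|_2\,s\log(pb+1)}{\sqrt n}\sum_{r,r'\ge0}(1+r+r')e^{-3r-3r'} .\qedhere
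\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coupling}]
We use the classical Knothe--Rosenblatt coupling of two finite sequences. At each step a fresh uniform variable is inserted into the conditional quantile function of each sequence given its own past. Both sequences keep their laws. Given the two pasts, the probability that exactly one of the new terms is at most $t$ is the absolute difference of the two conditional distribution functions at $t$.

We apply this to the rounded values $\bar U_e=\lceil bU_e\rceil/b$ and $\bar U_e^*=\lceil bU_e^*\rceil/b$. Afterwards, each unrounded array is drawn from its conditional law given its rounded version. Write $d_e(t)=P(e\in\G_t\triangle\G_t^*)$. Since $U_e$ and $U_e^*$ are uniform, $d_e(0)=0$ and
\begin{equation}\label{eq:lip}
|d_e(t)-d_e(t')|\le2|t-t'| .
\end{equation}

(i) If $p>n$, then $(1+pt)\sqrt{t/n}\ge2t$ and any coupling works. Let $p\le n$. We reveal the small P-values first, so that the messages are short when the required accuracy is high.

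Choose $b=2^J\in[n,2n)$. Put $t_{-1}=0$ and $t_l=2^{l-J}$ for $0\le l\le J$. Let $W_e^l=\bar U_e$ if $U_e\le t_l$, and $W_e^l=\infty$ otherwise. List these variables for $l=0,\ldots,J$ in turn, with a fixed order of the pairs at each $l$. Couple this sequence with its starred version.

Consider the step $(l,e)$ and a multiple $t$ of $1/b$ in $(t_{l-1},t_l]$. Put
\[
\theta=\frac{t-t_{l-1}}{1-t_{l-1}},\qquad F=\one\{t_{l-1}<U_e\le t\}-\theta\,\one\{U_e>t_{l-1}\}.
\]
Then $\E F=0$, $\E F^2\le t_l$, and
\[
P(U_e\le t\mid\text{past})=\theta+(1-\theta)\one\{U_e\le t_{l-1}\}+\E[F\mid\text{past}].
\]
The starred sequence satisfies the same formula without the last term. Hence
\[
d_e(t)\le d_e(t_{l-1})+\E\big|\E[F\mid\text{past}]\big| .
\]
The past is a function of $W_e^{l-1}$ and $Z=(W_{e'}^l)_{e'\ne e}$. Moreover, $F$ vanishes unless $W_e^{l-1}=\infty$. Therefore
\[
\E\big|\E[F\mid\text{past}]\big|\le\sum_{w,z}\big|\E F\one\{W_e^{l-1}=w,Z=z\}\big|=\sum_z\big|\E F\one\{Z=z\}\big|=\E\big|\E[F\mid Z]\big| .
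\]
Code the value $\infty$ as $0$ and apply Proposition \ref{prop:pred}. The right side is at most $C(1+pt_l)\sqrt{t_l/n}\log n$. These bounds grow geometrically in $l$, and $t_l\le2t$. Summing them proves \eqref{eq:main} for multiples of $1/b$. For general $t$, round down and use \eqref{eq:lip} with $\min(t,1/n)\le\sqrt{t/n}$.

(ii) Couple the sequences $(\bar U_e)$ and $(\bar U_e^*)$ directly. Proposition \ref{prop:pred} with $F=\one\{U_e\le t\}-t$, together with \eqref{eq:lip}, gives $d_e(t)\le Cp\log(b+1)/\sqrt n+2/b$ for all $t$. Take $b=\lceil\sqrt n/p\rceil$ and use $\E|U_e-U_e^*|=\int_0^1d_e(t)\,dt$.

(iii) Couple the sequences $\one\{U_e\le t\}$ and $\one\{U_e^*\le t\}$. By Proposition \ref{prop:pred} with $b=1$, they differ at a given $e$ with probability at most $Cp\sqrt{t/n}$. Sum over $e$.
\end{proof}

The lower bounds rest on the fact that a short description cannot locate the small entries of an i.i.d.\ array.

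\begin{lemma}\label{lem:count}
Let $\Gamma$ be a random graph with at most $Q$ possible values, depending on $(U_e^*)$ in any way. Then
\[
\E\,\#\{e\in\Gamma:U_e^*>1/2\}\ge\tfrac14\E|\Gamma|-\log Q .
\]
\end{lemma}

\begin{proof}
For a fixed graph $\gamma$ put $Y_\gamma=|\gamma|/4-\#\{e\in\gamma:U_e^*>1/2\}$. Since $(e^{1/4}+e^{-3/4})/2<1$, we have $\E\exp(Y_\gamma)\le1$. Jensen's inequality gives $\E Y_\Gamma\le\log\sum_\gamma\E\exp(Y_\gamma)\le\log Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Put $s=\lfloor\sqrt{nt}\rfloor\ge\sqrt{nt}/2$. Pearson's correlation is a strictly increasing function of the size of the intersection of the two subsets. Let $\Gamma$ be the graph of intersecting pairs. The probability $q$ of an intersection satisfies
\[
t/8\le1-e^{-s^2/n}\le q\le s^2/n\le t .
\]
The group $\Alt$ is transitive on subsets of size $s$. So $U_e\le q\le t$ for every $e\in\Gamma$. The graph $\Gamma$ has at most $n^{sp}$ values, and Lemma \ref{lem:count} gives
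\[
\E|\G_t\triangle\G_t^*|\ge Mt/32-p\sqrt{nt}\,\log n .
\]
By assumption, the last term is at most $p^2t/256\le Mt/64$.
\end{proof}

\section{Proofs for Pearson's correlation}

In this section constants may depend on the population.

\begin{proof}[Proof of Theorem \ref{thm:pearson}(i)]
Standardize $X$ and put $S_{ij}=n^{-1/2}\X_i^\top\X_j$. Then $\sqrt n\,r_{ij}-S_{ij}\to0$ in probability. For independent samples with finite positive variances, the permutation distribution function of $\sqrt n\,r_{ij}$ converges uniformly, in probability, to the normal distribution function $\Phi$ \citep{Hajek,DR}. The same holds over $\Alt$, because composing a uniform permutation with a fixed transposition changes $\sqrt n\,r_{ij}$ by $O_P(n^{-1/2})$. Hence
\[
\E|U_e-1+\Phi(S_e)|\to0,
\]
and this expectation is the same for all $e$. Also $S_e$ is asymptotically $N(0,1)$ with $\E S_e^2=1$, so the variables $S_e^2$ are uniformly integrable. Put $Z_e=\Phi^{-1}(1-U_e^*)$ and consider a uniformly chosen pair $e$. We see that $\Delta_{n,p}\to0$ if and only if $(S_e)$ can be coupled with an i.i.d.\ $N(0,1)$ array $(Z_e)$ so that
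\begin{equation}\label{eq:W2}
\frac1M\sum_e\E(S_e-Z_e)^2\to0 .
\end{equation}

\emph{Sufficiency.} We proceed row by row as in \citet{BG}, and use Stein kernels as in \citet{Mik}. Suppose first that $X$ lives on a compact interval, with a density $w$ bounded above and away from zero there. Its Stein kernel $\tau(x)=w(x)^{-1}\int_x^\infty yw(y)\,dy$ is bounded and has mean one.

Given $\X_1,\ldots,\X_{j-1}$, the vector $V=(S_{ij})_{i<j}$ equals $A\X_j$, where $A=n^{-1/2}(X_{ik})_{i<j,\,k\le n}$. It has the Stein kernel $\E[A\diag(\tau(X_{jk}))A^\top\mid V]$. For a centered law, the squared $2$-Wasserstein distance to the standard Gaussian is at most the mean squared Frobenius distance of its Stein kernel from the identity \citep[Proposition 3.1]{LNP}. Unconditionally, each entry of $A\diag(\tau(X_{jk}))A^\top-I$ is an average of $n$ i.i.d.\ bounded centered variables. So $V$ can be coupled, with total mean squared error at most $Cj^2/n$, to a vector that is standard Gaussian given everything constructed before. Doing this for $j=2,\ldots,p$ yields an i.i.d.\ array for which the average in \eqref{eq:W2} is at most $Cp/n$.

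A general standardized $X$ can be coupled to a standardized $X'$ of this type with $\E XX'$ arbitrarily close to one. Coupling the data entry by entry gives $\E(S_e-S_e')^2=2-2(\E XX')^2$. Thus \eqref{eq:W2} holds whenever $p/n\to0$.

\emph{Necessity.} Suppose that \eqref{eq:W2} holds and $p\ge cn$ along a subsequence, where $c>0$. By averaging over subsets of variables, \eqref{eq:W2} also holds for some subset of size $p'=\lfloor cn\rfloor$. By the Hoffman--Wielandt inequality, the matrices $(S_{ij}/\sqrt{p'})$ and $(Z_{ij}/\sqrt{p'})$ on this subset, with zero diagonals, have the same limiting spectral law. For the second matrix this is the semicircle law. For the first, the Mar\v{c}enko--Pastur theorem \citep{BS} and $\E|n^{-1}\X_i^\top\X_i-1|\to0$ give the law of $(\xi-1)/\sqrt c$, where $\xi$ is Mar\v{c}enko--Pastur with ratio $c$. Its third moment is $\sqrt c\ne0$, a contradiction.
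\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pearson}(ii)]
The first claim is Theorem \ref{thm:coupling}(ii). For the second we may assume $\delta<1/2$. Let $Y$ be an independent copy of $X$ and put $b_n=(n\log n)^{1/\alpha}$. For $z\ge2$,
\[
P(|XY|>z)\le\E\min(1,C|X|^\alpha z^{-\alpha})\le Cz^{-\alpha}\log z .
\]
Truncate at $Lb_n$, $L\ge1$, and use symmetry and Chebyshev's inequality. A sum of at most $n$ independent copies of $XY$ then exceeds $Lb_n$ in absolute value with probability at most $\varepsilon(L):=CL^{-\alpha}\log(2L)$.

Let $I$ be the set of integers $s$ with $n^{(1-\delta)/(2\alpha)}\le2^s\le n^{1/(2\alpha)}$, and define
\[
R=\bigcup_{s\in I}\,(2^s,2^{s+1}]\times(2Lb_n2^{-s},\,4Lb_n2^{-s}] .
\]
On $R$ we have $xy>2Lb_n$. Both coordinates exceed $n^{(1-\delta)/(2\alpha)}$ and are uniformly $o(b_n)$. The rectangles are disjoint. Their probabilities are uniformly asymptotic to a constant times $(Lb_n)^{-\alpha}$, and $|I|$ is asymptotic to a constant times $\delta\log n$. Hence
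\[
nP\big((X,Y)\in R\big)\to\lambda=c_1\delta L^{-\alpha}
\]
for a constant $c_1>0$. Fix $L\ge2$ so large that $\lambda\le1$ and $\varepsilon(L)+\varepsilon(L/2)\le1/80$. Let $\Gamma$ consist of the pairs $i<j$ such that $(X_{ik},X_{jk})\in R$ for some $k$. Then $P(e\in\Gamma)\to1-e^{-\lambda}\ge\lambda/2$.

We first show that most pairs in $\Gamma$ have small P-values. The P-value of $r_{ij}$ equals that of the inner product, so write $T(\pi)=\X_i^\top(\pi\X_j)$. Condition on $(X_{ik},X_{jk})=(x,y)\in R$. Then $T(\mathrm{id})>Lb_n$ except with probability at most $\varepsilon(L)$. With probability $1-1/n$, the permutation $\pi$ moves $k$. In that case $T(\pi)$ is $xY'+X'y$ plus a sum of $n-2$ independent products, where $X'$ and $Y'$ are copies of $X$. Since $xY'+X'y=o_P(b_n)$ uniformly on $R$, the conditional probability of $T(\pi)>Lb_n$ is at most $\varepsilon(L/2)+o(1)$.

The conditional mean of $U_{ij}$ is at most the conditional probability of $T(\pi)\ge T(\mathrm{id})$, and hence at most $1/80+o(1)$. Markov's inequality and a union bound over $k$ give
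\begin{equation}\label{eq:bad}
P(e\in\Gamma,\ U_e>1/4)\le\lambda/20+o(1).
\end{equation}

We next show that $\Gamma$ has a short description. It is determined by the positions of the entries above $n^{(1-\delta)/(2\alpha)}$, and by the intervals defining $R$ to which they belong. Each such entry has at most $(|I|+1)^2$ possible labels. The expected number of these entries is $O(pn^{(1+\delta)/2})$. With probability $1-o(1)$ there are at most $pn^{1/2+2\delta/3}$ of them. Off that event, redefine $\Gamma$ to be empty. Then $\Gamma$ has at most $Q$ values, where
\[
\log Q\le Cpn^{1/2+2\delta/3}\log(pn)=o(p^2).
\]
Lemma \ref{lem:count} and \eqref{eq:bad} show that, under every coupling,
\[
\E\,\#\{e:U_e\le1/4,\ U_e^*>1/2\}\ge M\{\lambda/8-\lambda/20-o(1)\}.
\]
Thus $\liminf\Delta_{n,p}\ge3\lambda/160>0$.
\end{proof}

\section{Proof for eigenvalues}

Let $f$ have mean zero on $\Alt$, and let $A,B$ take values in $\mathbb C^N$ for any $N$. Then
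\begin{equation}\label{eq:gowers}
\big|\E f(x^{-1}y)A(x)^\top B(y)\big|\le\frac C{\sqrt n}\|f\|_2\big(\E|A|_2^2\;\E|B|_2^2\big)^{1/2}.
\end{equation}
For $N=1$ this is the inequality of \citet{Gowers}, and it also follows from Theorem \ref{thm:mix}. The general case follows by summing over coordinates and applying Cauchy--Schwarz.

We condition as in Section \ref{sec:arb}. Then $H_{ij}$ is a function of $(g_i^{-1}g_j,\omega_{ij})$, and $\bH^*$ has independent entries with the same marginal laws. The next lemma uses entrywise Lindeberg replacement, as in \citet{Chatterjee}.

\begin{lemma}\label{lem:cf}
In this conditional model, suppose that $|H_{ij}|\le L$ and $\sum_j\E H_{ij}^2\le L^2$ for all $i$. Then
\[
\frac1p\big|\E\tr e^{\ii\theta\bH}-\E\tr e^{\ii\theta\bH^*}\big|\le C\sqrt{\frac pn}\;\sum_{k\ge1}\frac{(6|\theta|L)^k}{\sqrt{k!}},\qquad\theta\in\mR .
\]
\end{lemma}

\begin{proof}
Replace the entries one at a time by copies that are independent of everything else. At the step $\{i,j\}$, write the current matrix as $\W+V$. Here $\W$ has rows and columns $i,j$ set to zero, and
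\[
V={\bf e}_ia^\top+a{\bf e}_i^\top+{\bf e}_jb^\top+b{\bf e}_j^\top+h\,{\bf e}_i{\bf e}_j^\top+h\,{\bf e}_j{\bf e}_i^\top .
\]
The ${\bf e}_i$ are coordinate vectors, $h$ is the entry being replaced, and $a,b$ are the remainders of rows $i,j$. Condition on everything except $g_i$, $g_j$, $\omega_{ij}$ and the copy of $h$. Then $\W$ is fixed, $a$ is a function of $g_i$, and $b$ is a function of $g_j$.

Iterating Duhamel's formula gives
\[
\tr e^{\ii\theta(\W+V)}=\sum_{k\ge0}(\ii\theta)^k\int\tr\big(e^{\ii\theta s_0\W}Ve^{\ii\theta s_1\W}\cdots Ve^{\ii\theta s_k\W}\big)\,ds .
\]
The integral is over the simplex $s_0+\cdots+s_k=1$, of volume $1/k!$. Expand the $k$th trace into $6^k$ words. Consider a word with $r$ factors containing $h$, $r'$ containing $a$ and $r''$ containing $b$. Its trace is $h^r$ times a product of $k$ forms $u^\top Ov$, where each $O$ is a fixed unitary matrix and $u,v\in\{{\bf e}_i,{\bf e}_j,a,b\}$. Each form depends on $a$ only, depends on $b$ only, or pairs $a$ with a unitary image of $b$. Taking tensor products, we can write the trace as
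\[
h^rA(g_i)^\top B(g_j),\qquad|A|_2\le|a|_2^{r'},\quad|B|_2\le|b|_2^{r''}.
\]

Before the last conditioning, the entries of $a$ are independent. Since $e^z\le1+2z$ on $[0,1]$, we have $\E\exp(|a|_2^2/L^2)\le e^2$. Hence $\E|a|_2^{2r'}\le e^2r'!\,L^{2r'}$, and likewise for $b$.

Words with $r=0$ are unaffected by the replacement. For $r\ge1$, apply \eqref{eq:gowers} with $f=\E_{\omega_{ij}}h^r-\E h^r$, and then Cauchy--Schwarz in the conditioning variables. The expectation of the word changes by at most
\[
Cn^{-1/2}L^{r-1}\|H_{ij}\|_2\,L^{r'+r''}\sqrt{r'!\,r''!}\le Cn^{-1/2}L^{k-1}\sqrt{k!}\,\|H_{ij}\|_2 .
\]
Sum over words, over $k$ and over pairs, using $\sum_{i<j}\|H_{ij}\|_2\le Lp^{3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spectrum}]
A perturbation of rank $r$ changes a spectral distribution function by at most $r/p$ \citep{BS}. Fix $\eta>0$. By \eqref{eq:tight}, there is $L_0\ge1$ such that, for large $n$, the expected number of entries exceeding $L_0$ in absolute value is at most $\eta p$ in each matrix. Set these entries to zero. The truncated entries satisfy $\sum_{i,j}\E H_{ij}^2\le KL_0^2p$, where $K$ is the supremum in \eqref{eq:tight}.

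Choose $L\ge L_0$ with $KL_0^2/L^2\le\eta$, and pass to the conditional model. In both matrices, set row and column $i$ to zero whenever the conditional mean of $\sum_jH_{ij}^2$ exceeds $L^2$. By Markov's inequality, the expected number of such $i$ is at most $\eta p$. The two modifications change each spectral distribution by at most $3\eta$ in expected Kolmogorov distance.

Lemma \ref{lem:cf} applies to the modified matrices. Their conditional mean spectral distributions have second moments at most $L^2$. Their characteristic functions differ by $o(1)$ at each $\theta$, uniformly in the conditioning. The laws with second moment at most $L^2$ form a weakly compact set. So the L\'evy distance between the two mean distributions tends to zero, uniformly in the conditioning.

Finally, $\bH$ is a function of the $p$ independent blocks $(g_j,(\omega_{ij})_{i<j})$, and $\bH^*$ is a function of the $p$ independent blocks $(H^*_{ij})_{i<j}$. Changing one block is a perturbation of rank at most two. By the Efron--Stein inequality, the spectral mass of every half-line has conditional variance at most $C/p$. A finite grid of quantiles then shows that each spectral distribution is within $o_P(1)$ of its conditional mean in Kolmogorov distance. Letting $\eta\downarrow0$ completes the proof.
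\end{proof}

\end{document}
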